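\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\script}[1]{\mathcal{#1}}
\newcommand{\expect}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\sumT}{\sum_{t=0}^{T-1}}

\begin{document}
\title{Power Aware Wireless File Downloading: A Short Proof of the Single-User Performance Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the single-user downloading model of Wei and Neely, which has memoryless file sizes, geometric idle times and finitely many actions. Their main theorem states that the drift-plus-penalty ratio algorithm with parameter $V>0$ meets an average power constraint and, with probability 1, comes within $O(1/V)$ of the optimal throughput. A short, self-contained proof is given. It works directly on time slots and needs no optimal comparison policy. One summation by parts identity is used twice: first to bound the throughput of every feasible policy from above, and then to bound that of the algorithm from below. The constant of the original proof is also recovered.
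\end{abstract}

\section{Introduction}

Consider a wireless user that alternates between downloading a file and waiting for the next one. On each slot of a download, a controller picks one of finitely many actions. The action fixes the power spent and the probability that the file completes. Waiting times are geometric. The controller seeks the largest throughput that an average power budget allows.

Wei and Neely \cite{WN14}\cite{WN15} price power by a virtual queue and pick the action that maximizes a \emph{drift-plus-penalty ratio} with parameter $V$. Their Theorem 1 shows that this rule respects the budget and almost surely loses only $O(1/V)$ in throughput. The proof divides time into renewal frames of random, unbounded length. Besides a queue bound and a drift calculation, it relies on four steps that are quoted or only sketched there:
\begin{itemize}
\item Some policy that is i.i.d.\ over frames is optimal among all policies (compare \cite[Lemma 1]{renewal}).
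\item The greedy action optimizes a ratio of expectations over all randomized actions (see \cite[Lemma 1]{lowpower}).
\item A conditional drift inequality with unbounded increments yields a bound with probability 1 \cite{prob1}.
\item Averages taken at frame boundaries control averages taken at all slots.
\end{itemize}

This paper removes the first, second and fourth steps. The third shrinks to the law of large numbers for bounded martingale differences, whose brief proof is included. The idea is to attach to each slot a weight $w(t)$, equal to the denominator of the ratio when the user is active and to zero otherwise. Under \emph{every} policy, $1-w(t)$ is proportional to the expected change of the binary file state. Weighted sums of $1-w(t)$ can therefore be summed by parts. Constant coefficients give an upper bound on the optimum, and the queue values as coefficients give the lower bound for the algorithm.

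Prior work supplies the individual tools. The queue bound and the squaring of the queue update are kept from \cite{WN14}, where a slot-based queue also appears for the multi-user problem. Comparing with a dual function is familiar from stochastic subgradient and max-weight analysis with uncontrolled random states \cite{ribeiro}\cite{huang}. The relation between $w(t)$ and the file state underlies the balance constraint in the linear program for a Markov decision problem \cite{puterman}. Splitting a sum into a martingale, a telescoping part and a remainder is the Poisson equation method of stochastic approximation \cite{BMP}. The contribution here is to combine these so that renewal theory is no longer needed.

The closest slot-level analysis is \cite{async}, which treats more general coupled renewal systems. It gives bounds in expectation, and reaches the slot scale through a characterization of the performance region, frame-based supermartingales and stopping times. Recent work \cite{adaptive} studies a different algorithm for unknown statistics, again by comparison with an optimal randomized policy over frames. The argument below is less general than these works, since it uses the geometric idle times.

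\section{Single User Scenario}

Let $F(t)\in\{0,1\}$ be the file state on slot $t\in\{0,1,2,\ldots\}$, where 1 is active and 0 is idle. The initial state is arbitrary. Actions lie in a finite set $\script{A}$ that contains a null action 0. Action $a$ has completion probability $\phi(a)\in[0,1]$ and power $p(a)\geq 0$, with $\phi(0)=p(0)=0$.

The history $\script{H}(t)$ consists of the states up to and including slot $t$ and the actions before slot $t$. A \emph{policy} chooses $\alpha(t)\in\script{A}$ from $\script{H}(t)$, possibly at random, with $\alpha(t)=0$ on idle slots. Given $\script{H}(t)$ and $\alpha(t)$, an active user turns idle with probability $\phi(\alpha(t))$, and an idle user turns active with probability $\lambda\in(0,1]$.

Let $\overline{B}>0$ be the mean file size and $\beta>0$ the power budget. Write
\[ R(t)=\overline{B}\phi(\alpha(t)), \qquad P(t)=p(\alpha(t)). \]
The problem is:
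\begin{align}
\mbox{Maximize:} &\quad \liminf_{T\to\infty}\frac1T\sumT R(t) \label{eq:obj}\\
\mbox{Subject to:} &\quad \limsup_{T\to\infty}\frac1T\sumT P(t)\leq\beta. \label{eq:con}
\end{align}
Its optimal value $\mu^*$ is the supremum of the numbers $m$ for which some policy, with probability 1, satisfies \eqref{eq:con} and makes \eqref{eq:obj} at least $m$.

\subsection{The drift-plus-penalty ratio algorithm}

Fix $V>0$ and write $[x]^+=\max\{x,0\}$. For $q\geq0$ define the \emph{index}
\begin{equation}\label{eq:index}
\gamma(q)=\max_{a\in\script{A}}\frac{V\overline{B}\phi(a)-q\,p(a)}{1+\phi(a)/\lambda}.
\end{equation}
The algorithm starts from $Q(0)=0$ and runs as follows:
\begin{itemize}
\item On an active slot, $\alpha(t)$ is any maximizer in \eqref{eq:index} for $q=Q(t)$.
\item After every slot, the virtual queue becomes
\begin{equation}\label{eq:queue}
Q(t+1)=[Q(t)+P(t)-\beta]^+.
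\end{equation}
\end{itemize}

This is the algorithm of \cite{WN14}. Indeed, let $t_0<t_1<\cdots$ be the active slots and let $T[k]=t_{k+1}-t_k$. Idle slots use no power and $[[x]^+-\beta]^+=[x-\beta]^+$. Hence $Q(t_0)=0$ and
\[ Q(t_{k+1})=[Q(t_k)+P(t_k)-\beta T[k]]^+, \]
which is the frame update used there.

\subsection{Average power via a queue bound}

Let $p^{max}=\max_a p(a)$. Let $\rho$ be the largest value of $\overline{B}\phi(a)/p(a)$ over actions with $p(a)>0$, or 0 if there are none. Put $Q^{max}=[V\rho+p^{max}-\beta]^+$.

\begin{lemma}\label{lem:queue}
Under the algorithm, for all $T\geq 0$,
\[ Q(T)\leq Q^{max}, \qquad \sumT P(t)\leq \beta T+Q^{max}. \]
\end{lemma}
\begin{IEEEproof}
If $Q(t)\leq V\rho$, then $Q(t+1)\leq Q^{max}$. If $Q(t)>V\rho$, every action with positive power has a negative ratio in \eqref{eq:index} and loses to action 0, so $P(t)=0$ and $Q(t+1)\leq Q(t)$. Induction gives the first bound. Summing $P(t)-\beta\leq Q(t+1)-Q(t)$ gives the second.
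\end{IEEEproof}

\subsection{A balance identity for the file state}

The only limit theorem needed is the following. If $X(t)$ is determined by $\script{H}(t+1)$, $|X(t)|\leq K$ for a constant $K$, and $\expect{X(t)|\script{H}(t)}=0$, then with probability 1
\begin{equation}\label{eq:lln}
S(T):=\sumT X(t)=o(T).
\end{equation}
Here is Rajchman's classical proof (see \cite[Sec.\ 5.1]{chung}). The terms are orthogonal, so $\expect{S(T)^2}\leq K^2T$. Thus $\sum_{n\geq1}(S(n^2)/n^2)^2$ has finite mean, and $S(n^2)/n^2\to0$ almost surely. Finally, $|S(T)-S(n^2)|\leq 2nK$ when $n^2\leq T<(n+1)^2$.

Define the idle indicator and the slot weight by
\[ Y(t)=1-F(t), \qquad w(t)=F(t)+\phi(\alpha(t))/\lambda. \]
Under any policy,
\begin{equation}\label{eq:balance}
\expect{Y(t)-Y(t+1)\,|\,\script{H}(t),\alpha(t)}=\lambda(1-w(t)),
\end{equation}
because both sides equal $\lambda$ on an idle slot and $-\phi(\alpha(t))$ on an active slot.

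\begin{lemma}\label{lem:parts}
Fix any policy. Let $h(t)$ be determined by $\script{H}(t)$, with $|h(t)|$ bounded by a constant. With probability 1,
\begin{multline}\label{eq:parts}
\lambda\sumT h(t)(1-w(t))\\
=\sumT\bigl(h(t+1)-h(t)\bigr)Y(t+1)+o(T).
\end{multline}
In particular, the choice $h(t)=1$ gives
\begin{equation}\label{eq:mass}
\sumT w(t)=T+o(T).
\end{equation}
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:balance}, the law \eqref{eq:lln} applies to
\[ X(t)=h(t)\bigl[\lambda(1-w(t))-Y(t)+Y(t+1)\bigr]. \]
So the left side of \eqref{eq:parts} is $\sumT h(t)(Y(t)-Y(t+1))+o(T)$. This sum differs from the sum on the right of \eqref{eq:parts} by $h(0)Y(0)-h(T)Y(T)$, which is bounded.
\end{IEEEproof}

\subsection{Key feature of the index}

For any policy, any slot and any $q\geq0$,
\begin{equation}\label{eq:key}
VR(t)\leq qP(t)+\gamma(q)w(t).
\end{equation}
On an active slot this is \eqref{eq:index} with the denominator cleared, and on an idle slot both sides vanish. Under the algorithm, \eqref{eq:key} is an \emph{equality} at $q=Q(t)$.

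\begin{lemma}\label{lem:dual}
For all $q\geq0$, we have $V\mu^*\leq q\beta+\gamma(q)$.
\end{lemma}
\begin{IEEEproof}
Fix $q$ and any policy that satisfies \eqref{eq:con} almost surely. Averaging \eqref{eq:key} and using \eqref{eq:mass} gives, with probability 1,
\[ \limsup_{T\to\infty}\frac VT\sumT R(t)\leq q\beta+\gamma(q). \]
Take the supremum over such policies.
\end{IEEEproof}

\subsection{Performance theorem}

The following is Theorem 1 of \cite{WN14}.\footnote{The factor $\overline{B}$ is missing from the displayed statement in the arXiv text of \cite{WN14}. It is present in the proof there and in the statement in \cite{WN15}. Those papers also take $p(a)>0$ for $a\neq0$, which is not needed here.}

\begin{theorem}\label{thm:main}
For every $V>0$ and any rule for breaking ties, the algorithm satisfies \eqref{eq:con} on every sample path. With probability 1,
\begin{equation}\label{eq:main}
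\liminf_{T\to\infty}\frac1T\sumT\overline{B}\phi(\alpha(t))\geq\mu^*-\frac CV,
\end{equation}
where $C=\frac12\max_{a\in\script{A}}(p(a)-\beta)^2+\beta^2/\lambda$ does not depend on $V$.
\end{theorem}
\begin{IEEEproof}
Lemma \ref{lem:queue} gives \eqref{eq:con}. Put $d(t)=P(t)-\beta$. The equality in \eqref{eq:key}, Lemma \ref{lem:dual} and $w(t)\geq0$ give
\begin{align*}
VR(t)&\geq Q(t)P(t)+\bigl(V\mu^*-\beta Q(t)\bigr)w(t)\\
&=V\mu^*w(t)+Q(t)d(t)+\beta Q(t)(1-w(t)).
\end{align*}
Sum each of the three terms over $t<T$. By \eqref{eq:mass}, the first sums to $V\mu^*T+o(T)$. For the second, telescoping $Q(t+1)^2\leq(Q(t)+d(t))^2$ from $Q(0)=0$ gives
\[ \sumT Q(t)d(t)\geq-\frac12\sumT d(t)^2. \]
For the third, apply Lemma \ref{lem:parts} to the bounded process $h(t)=Q(t)$ and use $Q(t+1)-Q(t)\geq d(t)$:
\[ \sumT\beta Q(t)(1-w(t))\geq\frac\beta\lambda\sumT d(t)Y(t+1)+o(T). \]
Hence, with probability 1,
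\begin{equation}\label{eq:loss}
V\sumT R(t)\geq V\mu^*T-\sumT e(t)+o(T),
\end{equation}
where $e(t)=\frac12d(t)^2-\frac\beta\lambda d(t)Y(t+1)$. Since $d(t)\geq-\beta$, we have $e(t)\leq C$. Divide by $VT$ and let $T\to\infty$.
\end{IEEEproof}

\subsection{The frame-based constant}

The statement in \cite{WN14} asks only for some constant, so its proof is now complete. The argument there uses any $C_0$ such that, for all $k$ and all histories,
\begin{equation}\label{eq:C0}
\tfrac12\expect{(P(t_k)-\beta T[k])^2\,|\,\script{H}(t_k)}\leq C_0.
\end{equation}
This value also follows from \eqref{eq:loss}, by computing the mean of $e(t)$.

\begin{corollary}
Theorem \ref{thm:main} remains true with $C$ replaced by any constant $C_0$ that satisfies \eqref{eq:C0}.
\end{corollary}
\begin{IEEEproof}
Given the history and $\alpha(t_k)=a$, the variable $T[k]-1$ is geometric with probability $\phi(a)$ and is zero otherwise. Its first two moments are $\phi(a)/\lambda$ and $\phi(a)(2-\lambda)/\lambda^2$. With $\kappa=\beta^2(2-\lambda)/(2\lambda)$, the conditional mean of $\frac12(p(a)-\beta T[k])^2$ is therefore
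\[ c(a)=\frac{(p(a)-\beta)^2}{2}-\frac\beta\lambda(p(a)-\beta)\phi(a)+\frac{\kappa\phi(a)}{\lambda}. \]
Let $Z(t)=e(t)+\kappa(w(t)-1)$. Given $\script{H}(t)$ and $\alpha(t)$, its mean is $c(\alpha(t))$ on an active slot. On an idle slot its mean is $\beta^2/2+\beta^2(1-\lambda)/\lambda-\kappa=0$. Thus $\expect{Z(t)|\script{H}(t)}\leq C_0$ on every slot. Apply \eqref{eq:lln} to the bounded variables $Z(t)-\expect{Z(t)|\script{H}(t)}$ and use \eqref{eq:mass}. This gives $\sumT e(t)\leq C_0T+o(T)$ with probability 1. Substitute in \eqref{eq:loss}.
\end{IEEEproof}

\section{Multi-User File Downloading}

For completeness, this section notes that Lemma \ref{lem:queue} also covers the other theorem of \cite{WN14}, by essentially the argument given there. There are $N$ users. User $n$ has its own $\script{A}_n,\phi_n,p_n,\lambda_n,\overline{B}_n$ as above, and a weight $c_n>0$. Its index is \eqref{eq:index} for these data, with $c_n\overline{B}_n$ in place of $\overline{B}$. A common queue starts at 0 and follows \eqref{eq:queue} with $P(t)=\sum_np_n(\alpha_n(t))$. The \emph{Lyapunov indexing algorithm} serves up to $M$ active users with the largest indices at $q=Q(t)$. Each of them takes a maximizing action, and all others take action 0.

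\begin{theorem}
The Lyapunov indexing algorithm satisfies \eqref{eq:con} on every sample path.
\end{theorem}
\begin{IEEEproof}
Choose $\rho\geq0$ with $c_n\overline{B}_n\phi_n(a)\leq\rho\,p_n(a)$ whenever $p_n(a)>0$, and let $p^{max}=\sum_n\max_ap_n(a)$. Then $P(t)\leq p^{max}$ always. When $Q(t)>V\rho$, no maximizing action uses power, so $P(t)=0$. The proof of Lemma \ref{lem:queue} needs only these two facts.
\end{IEEEproof}

No throughput guarantee is claimed for the multi-user algorithm.

\section{Conclusions}

In the two-state downloading model, the denominator of the drift-plus-penalty ratio measures the expected one-slot change of the file state. Summation by parts then gives both an upper bound for all feasible policies and a lower bound for the single-user algorithm, and the two differ by $O(1/V)$. This proves the performance theorem of Wei and Neely with probability 1 using only bounded slot variables. A further moment calculation recovers their constant.

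\end{document}
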